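# Locking and early stopping in an ADMM finite element approach to parabolic state constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glowinski, Song and Yuan proved that the alternating direction method of multipliers (ADMM) converges in function space for linear parabolic optimal control problems with state constraints $a\le y\le b$, where $a\le 0<b$. They implemented it with backward Euler steps, linear finite elements and a nodal projection. We ask whether the iteration limit and the mesh limit commute, and show for the heat equation on a convex polygon that they need not.

Let $a=0$, let the initial value vanish, and let the control act on a convex interior subdomain. Then the exact discrete optimal controls can converge to the solution of another problem, in which the state vanishes outside the control region. This happens on every quasi-uniform mesh family if $\tau/h^2$ is small enough. It also happens, for all time steps, on a uniform mesh of a square with one unknown added near a corner.

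Early stopping avoids the failure. For all $a\le0<b$, admissible initial values in $H_0^1$ and quasi-uniform meshes, the $k$-th ADMM iterate, computed with lumped augmented terms and exact subproblem solves, tends to the true control whenever $h,\tau\to0$, $k\to\infty$ and $kh^4\to0$. The exponent $4$ is optimal over convex polygons. Indeed, in the setting above, on a modified mesh of a rhombus with angle $\alpha\in[\pi/2,\pi)$ and with $\tau=h$, the limit for $k=\lceil h^{-p}\rceil$ switches at $p=2+2\pi/\alpha$.

**Mathematics Subject Classification** 49M25 · 65M60 · 90C25

## 1 Introduction

This article concerns the numerical solution of the problem

$$\min_{v\in\mathcal C}J(v),\qquad J(v)=\frac12\iint_Q|y-y_d|^2\,dxdt+\frac\gamma2\iint_{\mathcal O}|v|^2\,dxdt. \tag{1}$$

Here $\Omega\subset\mathbb R^2$ is a bounded convex polygon, $\omega\subset\Omega$ is open, $Q=\Omega\times(0,T)$, $\mathcal O=\omega\times(0,T)$, $\gamma>0$ and $y_d\in L^2(Q)$. Given real numbers $a\le0<b$, the admissible set is

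$$\mathcal C=\{v\in L^2(\mathcal O)\mid a\le S(v)\le b\text{ a.e. in }Q\}, \tag{2}$$

where the state $y=S(v)$ solves

$$\partial_ty-\Delta y=v\chi_{\mathcal O}\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=\varphi. \tag{3}$$

We assume $\varphi\in H_0^1(\Omega)$ and $a\le\varphi\le b$. Then $0\in\mathcal C$, and (1)–(3) has a unique solution $u$.

Glowinski, Song and Yuan [7] showed that ADMM converges to $u$ without a Slater point or a Lagrange multiplier. Their computations use backward Euler steps of size $\tau$, linear elements of size $h$ and a nodal projection. In [7, Remark 5], convergence of the approximate control as $h,\tau\to0$ is expected but not proved. The computed control $u_h^k$ depends on both the mesh and the iteration number $k$, and the analysis in [7] corresponds to refining the mesh first. This raises a question. *Does the order of the two limits matter, and if so, how many iterations can safely be performed on a given mesh?*

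Finite element error estimates for parabolic state constraints usually rest on a Slater point, see, e.g., [4,8]. Christof and Vexler [3] obtained optimality conditions without one, and applied them to error estimates for controls distributed over the whole domain. The hypotheses of [7] also admit the following case:

$$a=0,\qquad\varphi=0,\qquad\omega\text{ is nonempty and convex},\qquad\overline\omega\subset\Omega. \tag{H}$$

It describes a concentration that starts from zero, is controlled locally and must remain nonnegative. No Slater point exists, and a violation of the constraint outside $\omega$ cannot be corrected where it occurs.

It is well known that the Galerkin scheme need not preserve positivity when the time step is small [2,14], and that obtuse triangles near the boundary can make the discrete Green's function negative [5]. These defects do not prevent convergence of the state equation. We show that they can change the limit of the control problem. The closest example of a wrong limit that we know is due to Wachsmuth and Wachsmuth [15]. There, bounds on the coefficients of higher order *control* elements produce an infeasible limit. Here the discrete states satisfy the bounds everywhere, and the discrete admissible sets are too small.

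For the iteration, the closest work is that of Jiao, Jin, Lu and Wang [10], who proved that ADMM with a stopping rule regularizes linear inverse problems with noisy data. We borrow this point of view, with the discretization error in the role of the noise.

To describe the results, let $u_h$ be the exact discrete optimal control. Under (H), put $D=\Omega\setminus\overline\omega$ and let $u_*$ minimize $J$ over

$$\mathcal C_*=\{v\in\mathcal C\mid S(v)=0\text{ in }D\times(0,T)\}. \tag{4}$$

We say that the discretization *locks* if $u_h\to u_*$. One can have $u_*\ne u$ even when the unconstrained minimizer of $J$ is admissible (Remark 2).

The discrete algorithm is stated in Sect. 2. In Sect. 3 we prove, on quasi-uniform meshes and without (H), that $u_h^k\to u$ if $k\to\infty$ and $kh^4\to0$. No relation between $\tau$ and $h$ is needed. In Sect. 4 we prove under (H) that small time steps cause locking. For a uniform mesh of the unit square and $\overline\omega\subset\{x_1+x_2<1\}$, locking occurs if $\tau/h^2\le0.538$, whereas $u_h\to u$ if $\tau/h^2\ge0.562$. In Sect. 5 we show, again under (H), that one additional unknown at a corner causes locking for all time steps, and we find the critical number of iterations. Sect. 6 concludes.

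## 2 Application of ADMM to the discretization of problem (1)–(3)

We fix a sequence of quasi-uniform triangulations of $\Omega$ with $h\to0$, together with time steps $\tau=T/N\to0$. The index $h$ refers to both, and $C,c$ denote positive constants independent of $h$, $\tau$ and $k$. We write $U=L^2(\mathcal O)$, extend controls by zero, and use $(\cdot,\cdot)$ and $\|\cdot\|$ for all $L^2$ inner products and norms.

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. We denote by $I_h$, $P_h$, $R_h$ and $\Delta_h$ the nodal interpolation, the $L^2$ projection, the Ritz projection and the discrete Laplacian. Put $t_n=n\tau$ and $\partial y_n=(y_n-y_{n-1})/\tau$, and let $v_n$ be the mean of $v$ over $(t_{n-1},t_n)$. The discrete state is given by

$$y_0=P_h\varphi,\qquad\partial y_n-\Delta_hy_n=P_hv_n,\quad n=1,\dots,N. \tag{5}$$

We regard $S_h(v)=(y_n)_{n\ge1}$ as an element of the space $Y_h$ of $V_h$-valued step functions of time. Let $J_h$ be $J$ with $S_h$ in place of $S$, and let $K_h=\{z\in Y_h\mid a\le z\le b\}$. The discrete problem is

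$$\min_{v\in\mathcal C_h}J_h(v),\qquad\mathcal C_h=\{v\in U\mid S_h(v)\in K_h\}. \tag{6}$$

If $\mathcal C_h\ne\emptyset$, it has a unique solution $u_h$. Under (H) we have $0\in\mathcal C_h$.

Truncation of the nodal values to $[a,b]$, denoted by $P^{\rm nodal}$, is the orthogonal projection onto $K_h$ for the lumped inner product $(y,z)_h=\iint_QI_h(yz)\,dxdt$. Its norm satisfies $\|z\|\le\|z\|_h\le2\|z\|$ on $Y_h$.

**Algorithm 1:** ADMM with nodal projection for problem (6).

Set $u^0=0$, $\lambda^0=0$, and write $y^k=S_h(u^k)$. For $k\ge0$, compute

$$z^{k+1}=P^{\rm nodal}(y^k+\lambda^k/\beta), \tag{7}$$

$$u^{k+1}=\arg\min_{v\in U}\Big\{J_h(v)+(\lambda^k,S_h(v))_h+\frac\beta2\|S_h(v)-z^{k+1}\|_h^2\Big\}, \tag{8}$$

$$\lambda^{k+1}=\lambda^k+\beta(y^{k+1}-z^{k+1}). \tag{9}$$

The penalty $\beta>0$ is fixed. We write $u_h^k$ when the mesh matters. For fixed $h$ with $\mathcal C_h\neq\emptyset$, problem (6) has finitely many affine constraints, and $u_h^k\to u_h$ by the classical theory [6].

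**Remark 1** The inner product used in the discrete $u$-subproblem is not specified in [7]. We take the lumped one in the augmented terms, so that (7)–(9) is an exact ADMM. Our results on problem (6) do not depend on this choice.

## 3 Convergence of Algorithm 1 under early stopping

### 3.1 Preliminaries

For $w\in H^2(\Omega)\cap H_0^1(\Omega)$ we have the standard estimates [1]

$$\|w-I_hw\|+\|w-R_hw\|+h\|\nabla(w-R_hw)\|+h\|w-R_hw\|_{L^\infty}\le Ch^2\|\Delta w\|. \tag{10}$$

Moreover, $\|S_h(v)-S(v)\|\le C(\tau+h^2)(\|v\|+\|\nabla\varphi\|)$, see [13]. Since $S$ is compact,

$$v_h\rightharpoonup v\text{ in }U\quad\Longrightarrow\quad S_h(v_h)\to S(v)\text{ in }L^2(Q),\quad\liminf J_h(v_h)\ge J(v). \tag{11}$$

In this situation $J_h(v_h)\to J(v)$ if and only if $v_h\to v$ strongly.

We measure the infeasibility of a control by

$$\delta_h(v)=\min_{z\in K_h}\|S_h(v)-z\|_h.$$

By (11), if $v_h\rightharpoonup v$ and $\delta_h(v_h)\to0$, then $v\in\mathcal C$.

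Finally, if $e_n\in V_h$ satisfies $e_0=0$ and $\partial e_n-\Delta_he_n=g_n$, then testing with $(-\Delta_h)^{-1}e_n$ and summing gives

$$\sum_n\|e_n\|^2\le\sum_n\big(g_n,(-\Delta_h)^{-1}e_n\big). \tag{12}$$

### 3.2 Convergence to the optimal control

For $k\ge1$, set

$$r_k=y^k-z^k,\qquad d_k=y^k-y^{k-1},\qquad E_k=\beta\|r_k\|_h^2+\beta\|d_k\|_h^2.$$

The first lemma adapts the estimates of [7,10] to a comparison control that need not be feasible.

**Lemma 1** *The sequence $E_k$ is nonincreasing. If $\{v_h\}$ is bounded in $U$, then for all $k\ge1$,*

$$\|u^k\|^2+\sum_{j=1}^kE_j\le C\big(1+k\,\delta_h(v_h)^2\big), \tag{13}$$

$$\frac\gamma2\|u^k-v_h\|^2+(\lambda^k,r_k)_h\le J_h(v_h)-J_h(u^k)+\delta_h(v_h)\|\lambda^k\|_h+C\|d_k\|_h. \tag{14}$$

*Proof* For $k\ge1$, the optimality conditions of (8) and (7) read

$$(J_h'(u^k),v-u^k)=-(\lambda^k,S_h(v)-y^k)_h\quad\forall v\in U, \tag{15}$$

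$$(\lambda^k-\beta d_k,z-z^k)_h\le0\quad\forall z\in K_h. \tag{16}$$

By (15) and strong convexity, $\gamma\|u^{k+1}-u^k\|^2\le-\beta(r_{k+1},d_{k+1})_h$. Put $s=r_{k+1}-d_{k+1}$, so that $z^{k+1}-z^k=r_k-s$. Using (16) at $k$ and $k+1$, we obtain $(s+d_k,r_k-s)_h\ge0$. Hence

$$\|s\|_h^2\le(s,r_k-d_k)_h+(r_k,d_k)_h\le\tfrac12\big(\|s\|_h^2+\|r_k\|_h^2+\|d_k\|_h^2\big).$$

Together, these inequalities give $E_{k+1}+2\gamma\|u^{k+1}-u^k\|^2\le E_k$. The first iterate is bounded independently of $h$, and $S_h$ is uniformly Lipschitz. Therefore $\sum_k\|d_k\|_h^2\le C$.

Let $\zeta=P^{\rm nodal}S_h(v_h)$ and $e=S_h(v_h)-\zeta$, so that $\|e\|_h=\delta_h(v_h)\le C$. Define

$$F_k=J_h(v_h)-J_h(u^k)-(\lambda^k,r_k-e)_h.$$

Strong convexity, (15), (16) and the boundedness of $K_h$ yield

$$\frac\gamma2\|u^k-v_h\|^2\le F_k+(\lambda^k,\zeta-z^k)_h\le F_k+C\|d_k\|_h, \tag{17}$$

which implies (14).

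Next, (15) gives $J_h(u^k)-J_h(u^{k+1})\le(\lambda^k,d_{k+1})_h$. With (9) and (16), it follows that

$$\begin{aligned}F_{k+1}-F_k&\le(\lambda^k,z^{k+1}-z^k)_h-\beta(r_{k+1},r_{k+1}-e)_h\\&\le\beta(d_k,d_{k+1}-r_{k+1}+r_k)_h-\beta(r_{k+1},r_{k+1}-e)_h.\end{aligned}$$

We apply Young's inequality and sum, using $F_1\le C$ and $\sum_k\|d_k\|_h^2\le C$. This gives

$$F_k+\frac\beta2\sum_{j=1}^k\|r_j\|_h^2\le C+\beta k\|e\|_h^2.$$

Combining this with (17) proves (13). □

**Lemma 2** *Let $v_h\to v$ in $U$, $k_h\to\infty$ and $k_h\delta_h(v_h)^2\to0$. Suppose that $\liminf J_h(w_h)\ge J(v)$ for every bounded sequence $\{w_h\}$ with $\delta_h(w_h)=O(k_h^{-1/2})$. Then $u_h^{k_h}\to v$ in $U$.*

*Proof* For $1\le j\le k_h$, Lemma 1 and the identity $\lambda^j=\beta\sum_{i\le j}r_i$ give

$$\|u^j\|\le C,\qquad E_j\le C/j,\qquad\|\lambda^j\|_h\le C\sqrt j.$$

Thus the right-hand side of (14) is at most $C$ for these indices.

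Fix $\varepsilon\in(0,1)$. If $\varepsilon k_h\le j\le k_h$, then $\delta_h(u^j)\le\|r_j\|_h\le C(\varepsilon k_h)^{-1/2}$. Apply the hypothesis to the iterate in this range with the smallest value of $J_h$. It shows that the right-hand side of (14) is at most $o(1)$, uniformly in this range. Consequently,

$$\|\lambda^{k_h}\|_h^2\le2\beta\sum_{j=1}^{k_h}(\lambda^j,r_j)_h\le(C\varepsilon+o(1))\,k_h.$$

Since $\varepsilon$ is arbitrary, $\|\lambda^{k_h}\|_h=o(\sqrt{k_h})$, and so $(\lambda^{k_h},r_{k_h})_h\to0$. Now (14) with $k=k_h$ gives the result. □

The next lemma shows that the time discretization contributes nothing to the infeasibility. Its proof uses the Poisson transform, which maps solutions of an evolution equation to solutions of the backward Euler scheme; see, e.g., [11].

**Lemma 3** *For every $v\in\mathcal C$ there are $v_h\to v$ in $U$ with $\delta_h(v_h)\le Ch^2$.*

*Proof* Extend $v$ by zero for $t>T$ and solve (3) on $(0,\infty)$. By the maximum principle, $a\le y\le b$ for all times. Also $\int_0^\infty\|\Delta y\|^2dt\le C$. For $n\ge1$, let

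$$\rho_n(t)=\frac{t^{n-1}e^{-t/\tau}}{\tau^n(n-1)!},\qquad\hat y_n=\int_0^\infty\rho_ny\,dt,\qquad\hat v_n=\int_0^\infty\rho_nv\,dt,$$

and put $\rho_0=0$ and $\hat y_0=\varphi$. Each $\rho_n$ with $n\geq1$ is a probability density, so $a\le\hat y_n\le b$. Since $\tau\rho_n'=\rho_{n-1}-\rho_n$, integration by parts gives $\partial\hat y_n-\Delta\hat y_n=\hat v_n$.

Jensen's inequality and the identity $\tau\sum_n\rho_n=1$ give $\tau\sum_n\|\hat v_n\|^2\le\|v\|^2$ and $\tau\sum_n\|\Delta\hat y_n\|^2\le C$. Let $v_h=\hat v_n$ on $(t_{n-1},t_n)$. The density $\rho_n$ has mean $t_n$ and variance $\tau t_n$. Hence the linear contractions $v\mapsto v_h$ converge to the identity on $C_c((0,T);L^2(\omega))$, and by density on all of $U$.

The difference $e_n=P_h\hat y_n-S_h(v_h)_n$ satisfies $e_0=0$ and

$$\partial e_n-\Delta_he_n=-\Delta_h(P_h-R_h)\hat y_n.$$

By (12) and (10), $\tau\sum_n\|e_n\|^2\le Ch^4$. Since $(I_h\hat y_n)_{n\ge1}\in K_h$, another application of (10) completes the proof. □

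**Theorem 1** *Let the meshes be quasi-uniform and let $h,\tau\to0$ in any manner. Problem (6) is not assumed to be feasible. Then $u_h^{k_h}\to u$ in $U$ in each of the following cases:*

(i) *$k_h\to\infty$ and $k_hh^4\to0$;*

(ii) *$k_h$ is the first $k\ge1$ with $\max\{\|y^k-z^k\|,\beta\|y^k-y^{k-1}\|\}\le\epsilon_h$, where $\epsilon_h\to0$ and $\epsilon_h/h^2\to\infty$. This index exists for small $h$.*

*Proof* Take $v_h\to u$ from Lemma 3. If $\{w_h\}$ is bounded and $\delta_h(w_h)\to0$, then its weak limit points lie in $\mathcal C$, so $\liminf J_h(w_h)\ge J(u)$. Lemma 2 therefore proves (i).

By Lemma 1, $E_k\le C(k^{-1}+h^4)$. Hence the index in (ii) exists for small $h$ and satisfies $k_h\le C\epsilon_h^{-2}$, so that $k_hh^4\to0$. Along subsequences with $k_h\to\infty$ we apply (i). Along subsequences with $k_h$ bounded, $\lambda^{k_h}$ is bounded and $r_{k_h},d_{k_h}\to0$, so the assertion follows from (14). □

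The rule in (ii) is the stopping criterion of [7, Remark 3].

## 4 Locking of the discrete problem

Assumption (H) is in force in this section and the next.

Let $\phi_\xi$ be the hat function of a node $\xi$, and put $M_{\xi\eta}=(\phi_\xi,\phi_\eta)$ and $A_{\xi\eta}=(\nabla\phi_\xi,\nabla\phi_\eta)$. Matrices and vectors are indexed by the interior nodes, and inequalities between them hold entrywise. We also write

$$\mathcal Af(\xi)=\sum_\eta A_{\xi\eta}f(\eta),$$

where the sum includes the boundary nodes. Thus $\mathcal A1=0$, and $\mathcal Aw=Aw$ for $w\in V_h$.

### 4.1 The locked problem

The set $D$ is connected, and admissible states are nonnegative solutions of the homogeneous heat equation in $D\times(0,T)$. The strong maximum principle therefore gives

$$v\in\mathcal C\setminus\mathcal C_*\quad\Longrightarrow\quad S(v)>0\text{ in }D\times(T_0,T)\text{ for some }T_0\in(0,T). \tag{18}$$

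**Remark 2** The controls $u$ and $u_*$ differ for simple data. Let $0\le w\in C_c^\infty(\mathcal O)$ be nonzero with $T\max w<b$, and take $y_d=S(w)-\gamma(\partial_tw+\Delta w)$. The adjoint state at $w$ is $-\gamma w$, so $J'(w)=0$. Hence $u=w$, with Lagrange multiplier zero. Since $S(w)>0$ in $\Omega$ for $t$ near $T$, we have $u\notin\mathcal C_*$.

For a second example, let $y_d\ge0$ be nonzero and vanish on $\mathcal O$. Then $u_*=0$. However, $u\ne0$, because a small positive constant control is admissible and decreases $J$.

**Lemma 4** *For every $v\in\mathcal C_*$ there are $v_h\in\mathcal C_h$ with $v_h\to v$ in $U$.*

*Proof* The set of $v$ with $\operatorname{dist}(v,\mathcal C_h)\to0$ is closed, so we may first approximate $v$. The state $y=S(v)$ lies in $H^1(0,T;L^2)\cap L^2(0,T;H^2)$, and it vanishes at $t=0$ and outside $\overline\omega$. We contract it towards a point of $\omega$, delay it in time, mollify it and multiply it by a factor slightly below one. We may thus assume that $y$ is smooth, $y(0)=0$, $0\le y\le b'<b$, and all $y(t)$ are supported in one compact set $G\subset\omega$.

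Choose $\psi\in C_c^\infty(\omega)$ with $0\le\psi\le1$ and $\psi=1$ near $G$. For $0<\varepsilon<(b-b')/T$, define

$$w_n=I_h\big(\psi R_hy(t_n)\big)+\varepsilon t_nI_h\psi.$$

Then $w_0=0$. By (10), $\|R_hy(t)-y(t)\|_{L^\infty}\le Cht$, so $w\in K_h$ for small $h$.

Consider the residuals

$$\varrho_{n,\xi}=(\partial w_n-v_n,\phi_\xi)+\mathcal Aw_n(\xi).$$

For $f=R_hy(t_n)$ we have the product rule

$$\mathcal A(\psi f)(\xi)=\psi(\xi)\mathcal Af(\xi)+f(\xi)\mathcal A\psi(\xi)+\sum_\eta A_{\xi\eta}\big(\psi(\eta)-\psi(\xi)\big)\big(f(\eta)-f(\xi)\big).$$

Here $|\mathcal A\psi(\xi)|\le Ch^2$, because $\|\nabla(I_h\psi-\psi)\|_{L^\infty}\le Ch$. For small $h$, the first term on the right equals $-(\Delta y(t_n),\phi_\xi)$. The other two terms vanish if $\operatorname{supp}\phi_\xi$ meets $G$. Otherwise they are bounded by $Ch\|f-y(t_n)\|_{H^1(\operatorname{supp}\phi_\xi)}$.

Also, (10) gives $\|I_h(\psi R_hg)-g\|\le Ch^2$ for $g=(y(t_n)-y(t_{n-1}))/\tau$. Since $v=\partial_ty-\Delta y$, these bounds and (10) imply

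$$\tau\sum_{n,\xi}h^{-2}\varrho_{n,\xi}^2\le C(\varepsilon+h+\tau)^2.$$

For small $h$, the residual $\varrho_{n,\xi}$ vanishes unless $\operatorname{supp}\phi_\xi\subset\omega$. Let $\phi_\xi^*$ be a dual basis function supported in one triangle at $\xi$, so that $(\phi_\xi^*,\phi_\eta)=\delta_{\xi\eta}$ and $\|\phi_\xi^*\|\le C/h$. Set $v_h=v+\sum_\xi\varrho_{n,\xi}\phi_\xi^*$ on $(t_{n-1},t_n)$. Then $v_h\in U$, $S_h(v_h)=w$ and $\|v_h-v\|\le C(\varepsilon+h+\tau)$. As $\varepsilon$ is arbitrarily small, the lemma follows. □

**Lemma 5** *If every weak limit point of every sequence $v_h\in\mathcal C_h$ lies in $\mathcal C_*$, then $u_h\to u_*$. If $\operatorname{dist}(u,\mathcal C_h)\to0$, then $u_h\to u$.*

*Proof* The sequence $\{u_h\}$ is bounded because $0\in\mathcal C_h$. In the first case, Lemma 4 gives $\limsup J_h(u_h)\le J(u_*)$. By (11), every weak limit point equals $u_*$, and $J_h(u_h)\to J(u_*)$. Hence the convergence is strong. The second case is identical, with $\mathcal C$ in place of $\mathcal C_*$. □

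### 4.2 Uniform meshes

Let $\boldsymbol e_1,\boldsymbol e_2$ be unit vectors at an angle $\alpha\in[\pi/2,\pi)$, and consider the rhombus

$$\Omega_\alpha=\{x_1\boldsymbol e_1+x_2\boldsymbol e_2\mid0<x_1,x_2<1\}.$$

For $\alpha=\pi/2$ this is the unit square. Given an integer $1/h$, the *uniform mesh* has nodes $h(i\boldsymbol e_1+j\boldsymbol e_2)$, and each cell is cut along $\boldsymbol e_1+\boldsymbol e_2$. The off-diagonal stiffness entries are

$$A_{\xi\eta}=-\cot\tfrac\alpha2<0\ \text{ if }\eta-\xi=\pm h\boldsymbol e_i,\qquad A_{\xi\eta}=\cot\alpha\le0\ \text{ if }\eta-\xi=\pm h(\boldsymbol e_1+\boldsymbol e_2). \tag{19}$$

For these six neighbours $M_{\xi\eta}=(h^2\sin\alpha)/12$, and $M_{\xi\xi}=(h^2\sin\alpha)/2$. Put

$$\sigma_{\pi/2}=\frac{3+\sqrt{14}}{12},\qquad\sigma_\alpha=\frac{\sin\alpha}{12}\max\Big\{\tan\frac\alpha2,|\tan\alpha|\Big\}\quad\text{for }\alpha>\frac\pi2.$$

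For $\Lambda>0$, let $B=M+\tau A+\tau\Lambda M^\omega$, where $M^\omega_{\xi\eta}=\int_\omega\phi_\xi\phi_\eta\,dx$.

**Lemma 6** *Consider the uniform meshes of $\Omega_\alpha$, with $\liminf\tau/h^2>\sigma_\alpha$. There are controls $u_\Lambda$, converging to $u$ as $\Lambda\to\infty$, with the following property. For fixed $\Lambda$ and small $h$, we have $B^{-1}\ge0$, and there are $v_h\in\mathcal C_h$ with $v_h\to u_\Lambda$ whose states satisfy*

$$By_n\le My_{n-1}+\tau\Lambda bh^2\mathbf 1. \tag{20}$$

*Proof* By (19), $A\mathbf1\ge0$, so $B\mathbf1>0$. If $\alpha>\pi/2$, the off-diagonal entries of $B$ are nonpositive for small $h$, and hence $B^{-1}\ge0$.

For $\alpha=\pi/2$ we compare $B$ with a product of M-matrices, following Lorenz [12]. Put $m=(1+\tau\Lambda)h^2/12$ and $s=\tau/m$. For small $h$ we have $s>3+\sqrt{14}$, and so $(s-1)^2>6+4s$. Let $X_i$ be the adjacency matrix of the interior nodes in the directions $\pm\boldsymbol e_i$. Then

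$$B\le m\big[(6+4s)I-(s-1)(X_1+X_2)+X_1X_2\big]\le\tilde B:=m\big((s-1)I-X_1\big)\big((s-1)I-X_2\big).$$

Since $s-1>2$, we have $\tilde B^{-1}\ge0$. The matrix $H=I-\tilde B^{-1}B$ is nonnegative and satisfies $H\mathbf1<\mathbf1$. Thus $B^{-1}=\sum_{j\ge0}H^j\tilde B^{-1}\ge0$.

Now let $y=S(u)$ and $\zeta=\max\{0,\min\{b,y+u/\Lambda\}\}$. Define $u_\Lambda$ by the linear feedback law $u_\Lambda=\Lambda(\zeta-S(u_\Lambda))$ on $\mathcal O$, which has a unique solution. The function $g=\Lambda(\zeta-y)-u$ satisfies $|g|\le|u|$. It tends to zero a.e. as $\Lambda\to\infty$, because $u=\partial_ty-\Delta y=0$ a.e. on $\{y=0\}\cup\{y=b\}$. The difference $e=S(u_\Lambda)-y$ solves

$$\partial_te-\Delta e+\Lambda\chi_{\mathcal O}e=g\chi_{\mathcal O},\qquad e(0)=0.$$

Testing with $e$ gives $\Lambda\|e\|_{L^2(\mathcal O)}\le\|g\|$. Therefore $\|u_\Lambda-u\|\le2\|g\|\to0$.

Finally, define $v_h$ by $v_h=\Lambda(\zeta-S_h(v_h))$ on $\mathcal O$. This means that

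$$By_n=My_{n-1}+\tau\Lambda\Big(\int_\omega\zeta_n\phi_\xi\,dx\Big)_\xi,$$

which gives (20). For small $h$ the interior hat functions sum to one on $\omega$. So if $0\le y_{n-1}\le b\mathbf1$, the right-hand side lies between $0$ and $bB\mathbf1$. By induction $v_h\in\mathcal C_h$, and hence $|v_h|\le\Lambda b$. By (11), every weakly convergent subsequence of $\{v_h\}$ converges strongly to a solution of the continuous feedback law. Thus $v_h\to u_\Lambda$. □

### 4.3 Dependence on the time step

**Theorem 2** *Assume (H).*

(i) *For every quasi-uniform mesh family there is $\sigma_0>0$ such that $u_h\to u_*$ if $\tau\le\sigma_0h^2$.*

(ii) *On the uniform meshes of the unit square, with $\overline\omega\subset\{x_1+x_2<1\}$, one has $u_h\to u_*$ if*
$$\limsup\tau/h^2<(3+2\sqrt3)/12=0.5386\ldots$$

(iii) *On the uniform meshes of $\Omega_\alpha$, one has $u_h\to u$ if $\liminf\tau/h^2>\sigma_\alpha$. For the square, $\sigma_{\pi/2}=0.5618\ldots$*

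*Proof* Part (iii) follows from Lemmas 5 and 6.

For the other parts, suppose that $0\le\phi\in V_h$ vanishes on $\omega$ and that $(M+\tau'A)\phi\ge0$ for some $\tau'>\tau$. Let $v\in\mathcal C_h$. Testing (5) with $\phi$ and using $y_n\ge0$, we get

$$(1-\tau/\tau')(y_n,\phi)\le(y_{n-1},\phi).$$

Since $y_0=0$, every $y_n$ vanishes on $\operatorname{supp}\phi$.

For (i), neighbouring nodes satisfy $M_{\xi\eta}\ge ch^2$ and $|A_{\xi\eta}|\le C$. Hence $M+2\sigma_0h^2A\ge0$ for some $\sigma_0>0$, and we may take for $\phi$ any interior hat function that vanishes on $\omega$. By (11), Lemma 5 applies.

For (ii), choose $s\in(2,3+2\sqrt3)$ such that $\tau<\tau':=sh^2/12$ for small $h$. The stencil of $12h^{-2}(M+\tau'A)$ has weight $6+4s$ at the centre, $1-s$ at the four axial neighbours and $1$ at the two diagonal neighbours. On functions of $i+j$ it acts as a convolution with symbol

$$\Pi(z)=(z+z^{-1}-s+1)^2+3+6s-s^2.$$

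The polynomial $z^2\Pi(z)$ is positive on $[0,\infty)$. By Pólya's theorem [9, Theorem 56], any such polynomial has nonnegative coefficients after multiplication by $(1+z)^L$, for a suitable integer $L$. Define $g$ by

$$\sum_mg(m)z^m=z^{1/h-L}\,\frac{(1+z)^L}{1-z}.$$

Then $g$ is nondecreasing, vanishes for $m<1/h-L$ and equals $2^L$ for $m\ge1/h$. The stencil applied to $g(i+j)$ is nonnegative on the whole lattice.

Let $\phi\in V_h$ have the interior nodal values $g(i+j)$. Setting the boundary values to zero adds $(s-1)g$ for each axial boundary neighbour and subtracts $g$ for each diagonal one. If $(i-1,j-1)$ is a boundary node, then so is $(i-1,j)$ or $(i,j-1)$, and $g$ is at least as large there. If $(i+1,j+1)$ is a boundary node, then so is $(i+1,j)$ or $(i,j+1)$, and $g=2^L$ at all three nodes. Since $s-1>1$, we conclude that $(M+\tau'A)\phi\ge0$.

For small $h$, the function $\phi$ vanishes on $\omega$. Thus the state of any weak limit point of controls in $\mathcal C_h$ vanishes where $x_1+x_2>1$. By (18) the limit point lies in $\mathcal C_*$, and Lemma 5 applies. □

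## 5 Locking by one unknown and the critical number of iterations

By Theorem 2, the choice $\tau=h$ gives the correct limit on uniform meshes. We now show that refining two triangles changes this limit.

### 5.1 The modified mesh

On $\Omega_\alpha$, put $q=\cos^2(\alpha/2)$ and

$$\xi_1=h(\boldsymbol e_1+\boldsymbol e_2),\qquad\xi_0=\frac q4\,\xi_1,\qquad\eta_i=qh\boldsymbol e_i\quad(i=1,2).$$

The *modified mesh* is obtained from the uniform one by splitting each of the two triangles $(0,h\boldsymbol e_i,\xi_1)$ into

$$(0,\eta_i,\xi_0),\qquad(\xi_0,\eta_i,\xi_1),\qquad(\eta_i,h\boldsymbol e_i,\xi_1).$$

For the square, the new nodes are $(h/8,h/8)$, $(h/2,0)$ and $(0,h/2)$.

These meshes are conforming and quasi-uniform. If $\tilde V_h$ is the space on the uniform mesh, then $V_h=\tilde V_h\oplus\operatorname{span}\{\phi_{\xi_0}\}$. The only interior neighbour of $\xi_0$ is $\xi_1$. Since

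$$(\xi_0-\eta_i)\cdot(\xi_1-\eta_i)=-q^3h^2/2<0,$$

both angles opposite to the edge $\xi_0\xi_1$ are obtuse. Hence $A_{\xi_0\xi_0}$ and $A_{\xi_0\xi_1}$ are positive, and they do not depend on $h$. The entries (19) between interior lattice nodes are unchanged, as are all rows other than those of $\xi_0$ and $\xi_1$.

We shall use one family of barriers. Let $\kappa=\pi/\alpha\in(1,2]$, and let $\theta$ be the polar angle measured from $\boldsymbol e_1+\boldsymbol e_2$. For $\mu\in(0,5/2)$ with $\mu\ne\kappa$, set

$$c_\mu=\cos\frac{\mu\alpha}2,\qquad\Psi_\mu(x)=|x|^\mu\Big(\cos\mu\theta-\frac{c_\mu}2\Big).$$

If $\mu<\kappa$, then $c_\mu>0$ and $\Psi_\mu\ge0$ for $|\theta|\le\alpha/2$. If $\mu>\kappa$, then $c_\mu<0$ and $\Psi_\mu<0$ on the rays $\theta=\pm\alpha/2$.

In both cases $-\Delta\Psi_\mu=\frac12c_\mu\mu^2|x|^{\mu-2}$. The stencil (19) agrees with $-(h^2\sin\alpha)\Delta$ on quadratic polynomials, and its Taylor remainder on $\Psi_\mu$ is $O(h^3|\xi|^{\mu-3})$. Hence there is $L\ge4$ such that, for this stencil,

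$$\operatorname{sign}(c_\mu)\,\mathcal A\Psi_\mu(\xi)\ge ch^2|\xi|^{\mu-2} \tag{21}$$

at all lattice points with $|\theta|<\alpha/2$ and $|\xi|\ge Lh$.

### 5.2 The infeasibility needed to avoid locking

**Lemma 7** *Consider the modified meshes with any $\tau\to0$, and let $\kappa<\mu<5/2$. If $v_h\rightharpoonup v$ in $U$ and $\delta_h(v_h)=o(h^{1+\mu})$, then $v\in\mathcal C_*$.*

*Proof* We know that $v\in\mathcal C$. Suppose that $v\notin\mathcal C_*$, and take $T_0$ from (18). Choose a nonzero $\psi\in C_c^\infty(T_0,T)$ with $\psi\geq0$. With $y=S(v)$ and $(y_n)=S_h(v_h)$, define

$$W=\int_0^T\psi y\,dt\ge0,\qquad W_h=\tau\sum_n\psi(t_n)y_n.$$

We derive contradictory upper and lower bounds for $W_h$ near the corner.

*Step 1: the equation for $W_h$.* Summation by parts in (5) gives, for small $\tau$,

$$-\Delta_hW_h=P_h\Big(\tau\sum_n\psi(t_n)(v_h)_n\Big)+f_h,\qquad f_h=\sum_n\big(\psi(t_{n+1})-\psi(t_n)\big)y_n.$$

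Thus $\|\Delta_hW_h\|\le C$. A second summation by parts shows that $\|\Delta_hf_h\|\le C$.

Any $w_h\in V_h$ with $\|\Delta_hw_h\|\le C$ equals $R_hw$ for some $w$ bounded in $H^2$. Comparing it with $I_hw$ by (10) and an inverse inequality shows that $w_h$ is bounded in $W^{1,4}(\Omega)\subset C^{0,1/2}(\overline\Omega)$. Therefore $W_h\to W$ uniformly, by (11). Also $|f_h(x)|\le C|x|^{1/2}$, since $f_h(0)=0$. The control vanishes near the origin, so

$$|\mathcal AW_h(\xi)|\le Ch^2|\xi|^{1/2} \tag{22}$$

at all interior nodes in a fixed neighbourhood of the origin.

*Step 2: an upper bound.* Every node has weight at least $ch^2$ in the lumped norm. Hence, uniformly in $\xi$,

$$W_h(\xi)\ge-Ch^{-1}\delta_h(v_h)=-o(h^\mu). \tag{23}$$

At $\xi_0$, estimate (22) reads

$$A_{\xi_0\xi_0}W_h(\xi_0)+A_{\xi_0\xi_1}W_h(\xi_1)=O(h^{5/2}).$$

Both coefficients are positive, so (23) shows that $W_h(\xi_0)$ and $W_h(\xi_1)$ are $o(h^\mu)$.

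Now let $\xi$ be an interior lattice node with $\xi/h$ fixed, and suppose $W_h(\xi)=o(h^\mu)$. Then (22) gives $\sum_\eta|A_{\xi\eta}|W_h(\eta)=o(h^\mu)$, where $\eta$ runs over the interior lattice neighbours of $\xi$. By (19) and (23), $W_h(\xi+h\boldsymbol e_i)=o(h^\mu)$ for $i=1,2$. By induction,

$$W_h(m\xi_1)=o(h^\mu)\quad\text{for every fixed integer }m\ge1. \tag{24}$$

*Step 3: a lower bound for $W$.* In $\overline\Omega\setminus\{0\}$, the set $\{\Psi_\mu\ge0\}$ lies in a sector $|\theta|\le\theta_0$ with $\theta_0<\alpha/2$. Choose $\nu\in(\kappa,\mu)$ with $\pi/(2\nu)>\theta_0$. Choose $T_0<T_1<T_2<T$ with $\operatorname{supp}\psi\subset(T_1,T_2)$. Take $R>0$ so small that

$$\Sigma=\{0<|x|<R,\ |\theta|<\pi/(2\nu)\}$$

satisfies $\overline\Sigma\setminus\{0\}\subset D$, and that $4(1+\nu)(t-T_1)\ge2R^2$ on $\operatorname{supp}\psi$. The function

$$Z=|x|^\nu\cos(\nu\theta)\,\big(|x|^2+4(1+\nu)(t-T_1)-R^2\big)$$

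solves the heat equation in $\Sigma\times(T_1,T_2)$. It is nonpositive at $t=T_1$ and on the straight sides. On the circular side it is bounded, while $y$ has a positive lower bound there.

The comparison principle gives $y\ge cZ$, and so $W\ge c|x|^\nu\cos\nu\theta$ in $\Sigma$. Since $\nu<\mu$, it follows that $W>\Psi_\mu$ on the closed arc $\overline\Omega\cap\{|x|=\rho\}$ for every sufficiently small $\rho>0$.

*Step 4: a lower bound for $W_h$.* Since $\mu-2<1/2$, by (21) and (22) we can fix such a $\rho$ for which $\mathcal A(W_h-\Psi_\mu)>0$ on the set $\mathcal N$ of interior nodes with $Lh\le|\xi|\le\rho$. By (19), the minimum of $W_h-\Psi_\mu$ over $\mathcal N$ and its neighbours is attained at a neighbour $\eta\notin\mathcal N$. For small $h$ there are three possibilities:

- If $\eta\in\partial\Omega$, the value is nonnegative because $\Psi_\mu(\eta)\le0$.
- If $|\eta|>\rho$, it is nonnegative by Step 3 and uniform convergence.
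- If $|\eta|<Lh$, it is at least $-2(Lh)^\mu$ by (23).

On the bisector, $\Psi_\mu(x)\ge|x|^\mu$. Thus, for a sufficiently large fixed $m$ and all small $h$,

$$W_h(m\xi_1)\ge|m\xi_1|^\mu-2(Lh)^\mu\ge h^\mu.$$

This contradicts (24). □

The next lemma shows that the exponent $1+\kappa$ in Lemma 7 cannot be lowered when $u\neq u_*$.

**Lemma 8** *Consider the modified meshes with $\liminf\tau/h^2>\sigma_\alpha$. For every $\mu\in(0,\kappa)$ there are $v_h\to u$ in $U$ with $\delta_h(v_h)=O(h^{1+\mu})$.*

*Proof* Fix $\nu\in(\mu,\kappa)$ and $\Lambda>0$. Let $v_h$ be the controls of Lemma 6, and let $\tilde y$ be their states on the uniform mesh. Since $\tilde V_h\subset V_h$, we have $\tilde y\in K_h$.

We first bound $\tilde y$ at the corner, using the matrices of the uniform mesh. Choose a fixed integer $m$ with $m|\xi_1|\ge Lh$. Let $\Phi\ge0$ be the vector of interior nodal values of $\Psi_\nu(\cdot+m\xi_1)$. The boundary values of this function are nonnegative, and $\nu<2$. Hence (19) and (21) give $A\Phi\ge ch^2\mathbf1$, and therefore

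$$B\Phi\ge M\Phi+c\tau h^2\mathbf1.$$

By (20), $B^{-1}\ge0$ and induction, $\tilde y_n\le C_\Lambda\Phi$ for all $n$. In particular, $0\le\tilde y_n(\xi_1)\le C_\Lambda h^\nu$.

Every $\phi\in V_h$ can be written as $\tilde\phi+\ell(\phi)\phi_{\xi_0}$, where $\tilde\phi\in\tilde V_h$ and $\ell(\phi)=\phi(\xi_0)-\frac q4\phi(\xi_1)$. On the modified mesh, $e=S_h(v_h)-\tilde y$ therefore satisfies

$$(\partial e_n,\phi)+(\nabla e_n,\nabla\phi)=-\varrho_n\ell(\phi),\qquad\varrho_n=(\partial\tilde y_n,\phi_{\xi_0})+(\nabla\tilde y_n,\nabla\phi_{\xi_0}).$$

In the corner cell, $\tilde y_n$ is determined by its value at $\xi_1$. Hence $|\varrho_n|\le C_\Lambda(1+h^2/\tau)h^\nu\le C_\Lambda h^\nu$.

Let $w\in H_0^1(\Omega)$ solve $-\Delta w=e_n$, and let $\tilde R_h$ be the Ritz projection onto $\tilde V_h$. Since $\ell$ vanishes on $\tilde V_h$, the maximum norm estimate in (10) gives

$$\big|\ell\big((-\Delta_h)^{-1}e_n\big)\big|=|\ell(R_hw-\tilde R_hw)|\le Ch\|e_n\|.$$

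By (12), $\delta_h(v_h)\le2\|e\|\le C_\Lambda h^{1+\nu}$. Finally, let $\Lambda=\Lambda(h)$ tend to infinity so slowly that these estimates apply, $C_\Lambda h^{\nu-\mu}\le1$ and $\|v_h-u_\Lambda\|\to0$. □

### 5.3 The critical number of iterations

**Theorem 3** *Assume (H), and consider the modified meshes of $\Omega_\alpha$, where $\pi/2\le\alpha<\pi$. Put $p_\alpha=2+2\pi/\alpha$. The following limits hold in $U$ as $h,\tau\to0$.*

(i) *For any choice of time steps, $u_h\to u_*$.*

(ii) *For any choice of time steps, $u_h^{k_h}\to u_*$ if $k_h\ge h^{-p}$ for some $p>p_\alpha$.*

(iii) *If $\liminf\tau/h^2>\sigma_\alpha$, then $u_h^{k_h}\to u$ whenever $k_h\to\infty$ and $k_h\le h^{-p}$ for some $p<p_\alpha$.*

*Proof* Part (i) follows from Lemmas 5 and 7.

For (ii), choose $\mu\in(\kappa,5/2)$ with $2+2\mu<p$. A bounded sequence $\{w_h\}$ with $\delta_h(w_h)=O(k_h^{-1/2})$ satisfies $\delta_h(w_h)=o(h^{1+\mu})$. By Lemma 7 its weak limit points lie in $\mathcal C_*$, so $\liminf J_h(w_h)\ge J(u_*)$. We now apply Lemma 2 with $v=u_*$ and the controls of Lemma 4, for which $\delta_h(v_h)=0$.

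For (iii), choose $\mu\in(0,\kappa)$ with $2+2\mu>p$. The controls of Lemma 8 satisfy $k_h\delta_h(v_h)^2\to0$. Lemma 2 applies with $v=u$, as in the proof of Theorem 1. □

**Remark 3** For the unit square and $\tau=h$, the iterate with $k=\lceil h^{-p}\rceil$ tends to $u$ if $0<p<6$, and to $u_*$ if $p>6$. Since $p_\alpha\downarrow4$ as $\alpha\uparrow\pi$, the data of Remark 2 show that Theorem 1(i) becomes false if $h^4$ is replaced by $h^p$ with any $p>4$. For the same data and meshes, Theorems 1 and 3 give

$$\lim_{k\to\infty}\limsup_{h\to0}\|u_h^k-u\|=0,\qquad\lim_{h\to0}\lim_{k\to\infty}\|u_h^k-u\|=\|u_*-u\|>0.$$

**Remark 4** Locking is a property of the sets $\mathcal C_h$. In Theorems 2(i), 2(ii) and 3(i), if $u\ne u_*$, then no sequence of controls with nodally feasible states converges to $u$, even weakly. Changing the solver or discretizing the control space therefore cannot restore convergence while exact feasibility is required. The experiments in [7] have $a=-2$, so these negative results do not apply to them.

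## 6 Conclusion

For the heat equation with a nonnegative state, zero initial value and a convex interior control region, the iteration limit and the mesh limit of ADMM need not commute. The standard discretization can converge to a problem in which no heat leaves the control region, and either a small time step or one additional unknown at a corner is enough to cause this. Convergence of the exact discrete controls therefore does not follow from the hypotheses of [7].

Algorithm 1 nevertheless approximates the true control on all quasi-uniform meshes of a convex polygon if $k\to\infty$ and $k=o(h^{-4})$, and this exponent is optimal over such domains. The residual criterion of [7] also gives convergence, provided that its tolerance tends to zero more slowly than $h^2$. We have not determined what happens at the critical exponent $p=p_\alpha$, or for step ratios between the two constants in Theorem 2.
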